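\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\FF}{\mathit{FF}}
\newcommand{\FFk}{\mathit{FFk}}

\begin{document}
\title{Short proofs for $k$-times bin packing:\\ the optimal $k$ and the First-Fit bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short proofs for $k$-times bin packing}
\institute{}
\maketitle

\begin{abstract}
In $k$-times bin-packing ($k$BP), each of $n$ items, none larger than a bin, must be placed in $k$ different bins, using as few bins as possible. Baghel, Ravsky and Segal-Halevi introduced the problem as a model of fair electricity distribution. They proved that an optimal packing gives an optimal egalitarian schedule for some $k$ no larger than the maximal determinant of a binary $n\times n$ matrix. They also proved that First-Fit, run on $k$ consecutive copies of the item list, uses at most $(1.5+\frac{1}{5k})\cdot\OPT+3k$ bins.

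We give short, self-contained proofs of both theorems. For the first, we show that a standard argument from fractional graph colouring suffices. For the second, we give a new induction on $k$ that inspects only the last copy of the list. It also lowers the additive term from $3k$ to $k+2$.
\end{abstract}

\section{Introduction}
When a power station cannot serve all its households at once, they have to take turns. Suppose that the supply is $S$, that household $i$ needs $D[i]\le S$, and that a partial supply is of no use to it. A fair schedule keeps the worst-off household connected for as large a fraction of the time as possible. This fraction is called the \emph{egalitarian connection-time}.

For example, take five households of demand $1$, and let $S=2$. Splitting them into disjoint groups requires three groups, and gives everyone $1/3$ of the time. Overlapping groups do better: rotating through $\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{5,1\}$ gives everyone $2/5$ of the time.

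\subsection{The $k$-times bin-packing problem}
Baghel, Ravsky and Segal-Halevi \cite{BRS24} model such rotations by \emph{$k$-times bin-packing} ($k$BP). Households become items, groups become bins of capacity $S$, and every item must lie in exactly $k$ different bins. The least possible number of bins is denoted by $\OPT(D_k)$.

Their first main result \cite[Theorem 1]{BRS24} says that this model loses nothing: the egalitarian connection-time equals $k/\OPT(D_k)$ for some $k\le a(n)$. Here $n$ is the number of households, and $a(n)$ is the maximal determinant of a binary $n\times n$ matrix. Their proof uses two preparatory lemmas, Carath\'eodory's theorem, a minimal face of a simplex, and an exchange argument on barycentric coordinates.

In \textbf{Section \ref{sec:k}} we obtain the same theorem from one extremal choice and one application of Cramer's rule. The technique is classical (see Section \ref{sec:related}). Our contribution here is only to show that it replaces all of the above.

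\subsection{Using First-Fit for $k$BP}
The algorithm $\FFk$ goes through the item list $k$ times. It puts each item in the earliest bin that has room for it and holds no copy of it. The main result of \cite{BRS24} on fast algorithms, Theorem 2 there, is that
\begin{equation}\label{eq:old}
\FFk(D_k)\le\Bigl(1.5+\frac1{5k}\Bigr)\cdot\OPT(D_k)+3k\qquad\text{for all }k\ge1.
\end{equation}
That proof gives different weights to different copies of an item. It locates the first round with an ``underfull'' bin, and uses three weighting schemes: before, during and after that round. It sorts the bins of each round into five groups. It also rearranges an optimal packing so that every bin with a large item draws on one round only.

In \textbf{Section \ref{sec:ff}} we prove \eqref{eq:old}, with $k+2$ in place of $3k$, by asking a single question: in the last round, does an item of size at most $S/4$ go into a new bin? If not, the last round is cheap and induction applies. If so, all but $k-1$ of the older bins are three-quarters full, and a volume count applies. No weight depends on the round, and no optimal packing is rearranged. The only other ingredient is a lemma on ordinary First-Fit, which we prove in full.

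\textbf{Section \ref{sec:conclusion}} lists some questions that remain.

\section{Related Literature}\label{sec:related}
\paragraph{Fractional colouring.}
Chv\'atal, Garey and Johnson \cite{CGJ} used Cramer's rule in 1978 to bound the denominator of the fractional chromatic number of an $n$-vertex graph by $n^{n/2}$. Alon, Tuza and Voigt \cite{ATV} improved this to $2^{-n}(n+1)^{(n+1)/2}$. Recently, Xu and Zhu \cite{XZ} improved it further for large $n$; their Lemma 2.1 presents the determinant argument through an optimal basis of a linear program. Section \ref{sec:k} applies this same argument to the configuration linear program of Gilmore and Gomory \cite{GG}. We find the basis by the familiar device of maximizing a strictly convex function.

\paragraph{First-Fit.}
For $k=1$, inequality \eqref{eq:old} is Ullman's 1971 bound $\FF\le1.7\cdot\OPT+3$ \cite{Ull}; see also Garey, Graham and Ullman \cite{GGU}. D\'osa and Sgall \cite{DS} removed the additive term in 2013. Our Lemma \ref{lem:ff}(b) is not new: its bonus function and its pairing of consecutive bins are those of the short proof of the asymptotic ratio $1.7$ in \cite{DS,Sg}.

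\paragraph{$k$-times bin-packing.}
The extended version \cite{BRS26} of \cite{BRS24} states the same two bounds. We know of no proofs of them other than those of these authors. Three ingredients of Section \ref{sec:ff} have precedents in \cite{BRS24}. That paper observes that copies cause no conflicts in the bins opened during the current round. It uses a three-valued weight like our $h$, with threshold $S/3$ where we take $S/4$. Finally, its Section 6.1 uses the fact that a rejected small item forces almost all earlier bins to be well filled; Baghel \cite{Bag} uses this fact for First-Fit Decreasing. What is new here, to our knowledge, is the case distinction on the last round and the resulting induction.

\section{Definitions and Notation}
\subsection{Electricity division problem}
We scale both the supply $S$ and the length of the time period to $1$. An instance is a list $D$ of $n\ge1$ demands $D[1],\dots,D[n]\in(0,1]$. (If some demand exceeded the supply, no packing would exist.) We identify households with items, and regard items with different indices as different even when their sizes agree.

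For a set or list $B$ of items, $V(B)$ is its total size. More generally, for a function $g$ of the size we write $g(B):=\sum_{i\in B}g(D[i])$. A \emph{configuration} is a nonempty set $C$ of items with $V(C)\le1$.

A \emph{schedule} cuts $[0,1]$ into finitely many intervals, and in each of them connects one configuration or nobody. The \emph{egalitarian connection-time} is the largest $t$ such that some schedule connects every household for a total time of at least $t$.

\subsection{$k$-times bin packing}
Let $D_k$ be the list $D$ repeated $k$ times. A \emph{$k$-times packing} is a list of configurations, called bins, such that each item belongs to exactly $k$ of them. Its minimum length is $\OPT(D_k)$.

A \emph{fractional packing} assigns a number $x_C\ge0$ to each configuration so that
\[
\sum_{C\ni i}x_C=1\qquad\text{for every item }i.
\]
Its \emph{cost} is $\sum_C x_C$. The fractional packings form a compact set, which is nonempty because singletons are configurations. Hence there is a minimum cost $F>0$. A fractional packing of cost $F$ is called \emph{optimal}.

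\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(a)] The egalitarian connection-time is $1/F$.
\item[(b)] $\OPT(D_k)\ge kF$ for every $k\ge1$.
\item[(c)] If $g\ge0$ and $g(C)\le c$ for every configuration $C$, then $g(L)\le cF$ for every sublist $L$ of $D$. In particular, $V(D)\le F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ be an optimal fractional packing.

(a) Connecting each $C$ for time $x_C/F$ gives every household time $1/F$. Conversely, suppose that a schedule gives every household at least $t>0$. Switch each household off for good once it has received time $t$. Assign to each $C$ the time during which exactly $C$ is now connected, divided by $t$. This is a fractional packing of cost at most $1/t$, so $t\le1/F$.

(b) In a $k$-times packing with $q$ bins, divide the multiplicity of each configuration by $k$. This gives a fractional packing of cost $q/k$.

(c) We have $g(L)\le g(D)=\sum_C x_C\,g(C)\le cF$. \qed
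\end{proof}

\section{On the Optimal $k$}\label{sec:k}
By Lemma \ref{lem:F}, we only need an optimal fractional packing whose entries have a common denominator of at most $a(n)$. Note that $a(n)$ also bounds the absolute value of a binary determinant of order $n$, since swapping two columns changes the sign.

\begin{theorem}\label{thm:k}
For every instance $D$ with $n$ demands, each at most the supply, there is a positive integer $k\le a(n)$ such that the egalitarian connection-time is $k/\OPT(D_k)$. It is attained by giving equal time to all bins of any optimal $k$-times packing.
\end{theorem}
\begin{proof}
The optimal fractional packings form a nonempty compact set. Choose among them an $x$ that maximizes $\|x\|^2=\sum_C x_C^2$.

The indicator vectors $\mathbf 1_C\in\{0,1\}^n$ with $x_C>0$ are linearly independent. Otherwise $\sum_C y_C\mathbf 1_C=0$ for some $y\ne0$ that vanishes wherever $x$ does. For small $\varepsilon>0$, both $x+\varepsilon y$ and $x-\varepsilon y$ are fractional packings. Their costs average to $F$, so both are optimal. But their squared norms average to $\|x\|^2+\varepsilon^2\|y\|^2$, contrary to the choice of $x$.

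Complete these vectors to a basis of $\mathbb R^n$ by adding unit vectors, and let $M$ be the binary matrix with this basis as its columns. Then $Mx'=(1,\dots,1)^T$, where $x'$ consists of the positive entries of $x$, padded with zeros. Put $k:=|\det M|$, so that $1\le k\le a(n)$. By Cramer's rule, every $kx_C$ is an integer.

Taking $kx_C$ copies of each configuration $C$ gives a $k$-times packing with $kF$ bins. By Lemma \ref{lem:F}(b), $\OPT(D_k)=kF$. Giving equal time to the bins of any optimal $k$-times packing therefore connects each household for time $k/\OPT(D_k)=1/F$. By Lemma \ref{lem:F}(a), this is the egalitarian connection-time. \qed
\end{proof}

In the example with five households, $x$ can put $1/2$ on each of $\{1,2\},\{2,3\},\{1,3\}$ and $1$ on $\{4,5\}$. Adding the fifth unit vector gives $|\det M|=2$, and we get a $2$-times packing with five bins.

\section{First-Fit for $k$BP}\label{sec:ff}
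The algorithm $\FFk$ processes $D_k$ in order. Each item goes into the earliest-opened bin that has room for it and contains no copy of it; a new bin is opened if there is no such bin. Each pass over $D$ is called a \emph{round}, and $\FFk(D_k)$ is the final number of bins. For a sublist $L$ of $D$, let $\FF(L)$ be the number of bins that ordinary First-Fit uses on $L$.

\subsection{One round}
\begin{lemma}\label{lem:ff}
Let $L$ be a sublist of $D$.
\begin{enumerate}
\item[(a)] If all items of $L$ are larger than $1/4$, then $\FF(L)\le\frac32F+1$.
\item[(b)] In every case, $\FF(L)\le\frac65V(L)+\frac12F+3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call an item \emph{large} if its size exceeds $1/2$. Let $B_1,\dots,B_m$ be the First-Fit bins with no large item, in order of opening, and let $z_i:=1-V(B_i)$. By the First-Fit rule,
\begin{equation}\label{eq:rule}
\text{every item of $B_j$ is larger than $z_i$ whenever $i<j$.}
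\end{equation}
For $i<m$ this gives $z_i<1/2$, so each of $B_1,\dots,B_{m-1}$ has at least two items.

\smallskip
(a) Let $h(v)$ be $0$ for $v\le\frac14$, be $\frac12$ for $\frac14<v\le\frac12$, and be $1$ for $v>\frac12$. Every bin except possibly $B_m$ has a large item or two items, so it has weight at least $1$. Thus $\FF(L)\le h(L)+1$.

Since $h(v)<2v$, the weight of a configuration is less than $2$. It is a multiple of $\frac12$, so it is at most $\frac32$. By Lemma \ref{lem:F}(c), $h(L)\le\frac32F$.

\smallskip
(b) Following \cite{DS,Sg}, define the \emph{bonus} of an item of size $v$ by
\[
b(v):=\begin{cases}
0&\text{if }v\le\frac16,\\
\frac35\bigl(v-\frac16\bigr)&\text{if }\frac16<v\le\frac13,\\
\frac1{10}&\text{if }\frac13<v\le\frac12,\\
\frac25&\text{if }v>\frac12.
\end{cases}
\]
Every configuration has bonus at most $\frac12$. Indeed, if it has no large item, then at most five of its items exceed $\frac16$, and each contributes at most $\frac1{10}$. If it has a large item, then at most two other items exceed $\frac16$. A single such item contributes at most $\frac1{10}$, and two contribute at most $\frac35(\frac12-\frac26)=\frac1{10}$ together. By Lemma \ref{lem:F}(c), $b(L)\le\frac12F$.

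It remains to show that $\FF(L)\le\frac65V(L)+b(L)+3$. A bin $B$ with a large item satisfies
\begin{equation}\label{eq:large}
\tfrac65V(B)+b(B)\ge\tfrac35+\tfrac25=1.
\end{equation}
If $i<j<m$ and $z_i>\frac13$, then $V(B_j)>\frac23$ by \eqref{eq:rule}. So at most one index $i<m$ has $z_i>\frac13$, and at least $m-3$ indices $i\le m-2$ have $z_i\le\frac13$. For each of the latter, $B_{i+1}$ has two items larger than $z_i$, each with bonus at least $\frac35(z_i-\frac16)$. Hence
\begin{equation}\label{eq:pair}
\tfrac65V(B_i)+b(B_{i+1})\ge\tfrac65(1-z_i)+\tfrac65\bigl(z_i-\tfrac16\bigr)=1.
\end{equation}
There are at least $\FF(L)-3$ inequalities \eqref{eq:large} and \eqref{eq:pair} in all, and the size and the bonus of each bin occur in them at most once. Adding them completes the proof. \qed
\end{proof}

\subsection{Any number of rounds}
\begin{theorem}\label{thm:ff}
For every list $D$ of items of size at most the bin capacity, and every $k\ge1$,
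\[
\FFk(D_k)\le\Bigl(\frac{3k}2+\frac15\Bigr)F+k+2
\le\Bigl(1.5+\frac1{5k}\Bigr)\cdot\OPT(D_k)+k+2.
\]
In particular, \eqref{eq:old} holds, since $k+2\le3k$.
\end{theorem}
\begin{proof}
The second inequality follows from Lemma \ref{lem:F}(b). We prove the first by induction on $k$, writing $N_k$ for the number of bins after $k$ rounds. For $k=1$, Lemma \ref{lem:ff}(b) and $V(D)\le F$ give $N_1\le\frac{17}{10}F+3$, as required.

Let $k\ge2$. Call the $N_{k-1}$ bins opened before round $k$ \emph{old}, and the others \emph{new}. Let $L$ be the sublist of $D$ that round $k$ places in new bins. New bins contain only items of round $k$, so they never reject an item because of a copy. They therefore form the ordinary First-Fit packing of $L$, and
\[
N_k=N_{k-1}+\FF(L).
\]

\paragraph{Case 1: every item of $L$ is larger than $1/4$.}
This includes the case that $L$ is empty. By the induction hypothesis and Lemma \ref{lem:ff}(a),
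\[
N_k\le\Bigl(\frac{3(k-1)}2+\frac15\Bigr)F+(k+1)+\frac32F+1
=\Bigl(\frac{3k}2+\frac15\Bigr)F+k+2.
\]

\paragraph{Case 2: some item of $L$ has size at most $1/4$.}
Every old bin rejected this item. Only $k-1$ of them hold a copy of it, so each of the others is more than $3/4$ full. At the end, the old bins hold a total size of $kV(D)-V(L)$. Hence
\[
N_{k-1}\le\frac43\bigl(kV(D)-V(L)\bigr)+k-1.
\]
Add the bound of Lemma \ref{lem:ff}(b). The coefficient of $V(L)$ becomes $\frac65-\frac43<0$, and $V(D)\le F$, so
\[
N_k\le\Bigl(\frac{4k}3+\frac12\Bigr)F+k+2.
\]
This suffices, because $\bigl(\frac{3k}2+\frac15\bigr)-\bigl(\frac{4k}3+\frac12\bigr)=\frac k6-\frac3{10}>0$ for $k\ge2$. \qed
\end{proof}

\begin{remark}
The threshold $1/4$ is what makes the two cases fit together. It is large enough for $h$ to be at most $3/2$ on every configuration. It is also small enough for the volume count to cost only $\frac43F$ per round, which leaves room for the one-off bonus $\frac12F$. With threshold $1/3$, the volume count would cost $\frac32F$ per round, and the bonus would no longer fit.
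\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}
Both theorems follow from a comparison with the fractional optimum $F$. Clearing the denominators of a suitable optimal fractional packing gives $k\le a(n)$. Inspecting the last round of $\FFk$ gives the coefficient $1.5+\frac1{5k}$, now with additive term $k+2$.

Our proofs do not settle the following questions from \cite{BRS24}.
\begin{enumerate}
\item How close to $a(n)$ can the smallest optimal $k$ be?
\item Is the absolute approximation ratio of $\FFk$ at most $1.375$ for $k>1$? Case 2 above costs only $\frac43F$ per round, apart from the one-off bonus and the additive term. So an asymptotic improvement for large $k$ requires only a better analysis of the rounds that fall under Case 1.
\end{enumerate}

\end{document}
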